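# A Generalized Quasi-Newton Algorithm with Optimal Complexity for Radially Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a generalized quasi-Newton algorithm that uses one function value, one subgradient and $O(n^2)$ operations per iteration, and requires no problem constants. Suppose that a convex function is smooth along the rays from a minimizer, in a sense measured by a number $\rho\in(0,1]$. Then the algorithm reaches accuracy $\varepsilon$ in $O\big((n+1/\rho)\ln(2\Lambda/(\rho\varepsilon))\big)$ iterations, where $\Lambda$ measures the initial data. Neither strong convexity nor a Lipschitz gradient is needed. For a convex polynomial of degree $d$ with a minimizer, $1/\rho=O(d^2)$. For $\ell_p$ regression with $1<p<\infty$, $\rho$ depends only on $p$, and for norms it is an absolute constant. For fixed $\rho$ and small $\varepsilon$, no deterministic first-order method is faster on the radially smooth class by more than a constant factor. The same algorithm converges Q-superlinearly if the convex function is continuously differentiable and its Hessian is positive definite and Lipschitz near the minimizer.

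**Keywords:** unconstrained optimization; generalized quasi-Newton algorithm; global complexity; degenerate minimizer; superlinear convergence

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in \mathbb R^n, \tag{1.1}$$

where $f$ is convex and has a minimizer $x_*$. Given a step $\delta_k$ and the corresponding change $y_k$ in the gradient, a quasi-Newton method imposes $B_{k+1}\delta_k=y_k$. This equation ignores function values. Yuan [1] and Zhang, Deng and Chen [2] modified it to include them. Zhu and Wen [3] combined several modifications into the generalized quasi-Newton equation

$$\delta_k^TB_{k+1}\delta_k=Q_k,\qquad Q_k=\theta_1\delta_k^Ty_k+2\theta_2R_k+\theta_3\gamma_k . \tag{1.2}$$

Here $R_k=f(x_k+\delta_k)-f(x_k)-g_k^T\delta_k$, and $\gamma_k$ is the cubic correction of [2]. Their update of BFGS type is

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{Q_ky_ky_k^T}{(\delta_k^Ty_k)^2}. \tag{1.3}$$

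The question behind this work is whether function values and the freedom in $Q_k$ lead to a better method. The analysis in [3] is limited to strongly convex functions, and its last experiment favours BFGS.

An unusual feature of (1.2) is that $\theta_1+\theta_2$ need not equal one. Locally this is a defect. Take $f(x)=x^2/2$ and $\theta_1+\theta_2=1.4$, as in the first two tables of [3]. Then unit steps are accepted, and they multiply the error by the fixed factor $2/7$. So the superlinear statement of [3, Theorem 3.9] cannot hold for all weights.

Globally the same freedom is useful. The update (1.3) multiplies $\det B_k$ by $Q_k/\delta_k^TB_k\delta_k$, so $Q_k$ controls a volume, as in a cutting-plane method. We use this freedom while progress is slow, and give it up near a regular solution.

Powell [4] proved that BFGS converges on smooth convex functions. Explicit linear rates are known under strong convexity [5, 6], self-concordance [7] and the Polyak–Łojasiewicz inequality [8], and for a special homogeneous model [9]. For general smooth convex functions with bounded level sets, Ding, Jin, Yang and Zhou [8] obtain the rate $O(1/k)$. Xie [10] proves convergence on all norms and on other nonsmooth functions that are regular along rays, and also gives convex examples on which BFGS fails.

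Cutting-plane methods need about $n\ln(1/\varepsilon)$ evaluations on every convex function [11, 12], but they are not secant methods and come with no superlinear guarantee. Shor's space dilation method [13] has a bound of that order, with $O(n^2)$ work per step, when $g(x)^T(x-x_*)$ is comparable to $f(x)-f(x_*)$. It needs the optimal value and the comparison constants as input.

We prove the following about a single algorithm built on (1.3).

1. On radially smooth convex functions (Assumption S below), it needs $O\big((n+1/\rho)\ln(2\Lambda/(\rho\varepsilon))\big)$ evaluations (Theorem 3.5). For polynomials of fixed degree, $\ell_p$ regression with fixed $p\in(1,\infty)$, and norms, conditioning enters only through the logarithm.
2. For fixed $\rho$ and small $\varepsilon$, this is optimal among deterministic first-order methods on that class (Theorem 4.2 and Corollary 4.3).
3. With one parameter chosen as a power of $n$, the bound for convex polynomials of fixed degree becomes $O(n+n\ln(\Lambda/\varepsilon)/\ln n)$. At high accuracy this is smaller than the cutting-plane bound by a factor of order $\ln n$.
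4. If $f$ is $C^1$ and has a positive definite Lipschitz Hessian near $x_*$, the algorithm eventually takes unit steps with $Q_k=2R_k$ and converges Q-superlinearly (Theorem 3.7).

To our knowledge, no quasi-Newton method was known to have a global bound of this kind.

Several ingredients come from earlier work. The identity for $\|x_k-x_*\|_{B_k}^2$ and the idea of assuming regularity only along rays appear in [10]. Comparing that energy with a growing determinant goes back to Shor [13]. Rescaling is due to Oren and Luenberger [14], and damping to Powell [15]. Updates at rejected points are used in [16, 17]. The local analysis uses the potential of Byrd and Nocedal [18], and the lower bound adapts the nested construction of Nemirovsky and Yudin [11].

Section 2 states the algorithm, Section 3 analyses it, and Section 4 gives examples and the lower bound.

We write $f_*=f(x_*)$, $\Delta_k=f(x_k)-f_*$ and $\|v\|_B^2=v^TBv$. The symbol $\|\cdot\|$ means the Euclidean or spectral norm. An *evaluation* at $x$ returns $f(x)$ and one subgradient $g$. For that subgradient,

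$$R(x,v)=f(x+v)-f(x)-g^Tv\ge 0 .$$

## 2 The Generalized Quasi-Newton Algorithm

We start from (1.3) with $Q_k=2R_k$ and make three changes.

- The line search is replaced by a bound $h_k$ on the predicted decrease. A rejected trial point is still used to update the matrix.
- The value $Q_k$ is capped, so that one iteration multiplies the determinant by at most a parameter $\Gamma$.
- While $h_k$ lags behind a fixed geometric schedule, the whole matrix is reduced slightly. Up to a common scale, this is the same as raising the weight $\theta_2$ in all later updates.

Put $b_k=\delta_k^TB_k\delta_k$ and $s_k=\delta_k^Ty_k$. We use the *secant update*

$$\hat B_k=B_k-\frac{B_k\delta_k\delta_k^TB_k}{b_k}+\frac{Q_ky_ky_k^T}{s_k^2},\qquad Q_k=\min\{2R_k,\Gamma b_k\}, \tag{2.1}$$

and, when a unit step meets too little curvature, the *damped update*

$$\hat B_k=B_k-\frac{B_k\delta_k\delta_k^TB_k}{2b_k}. \tag{2.2}$$

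**Algorithm (A)**

**Step 0:** Choose $x_0$, a symmetric positive definite $B_0$, and $\Gamma\ge8$. Evaluate at $x_0$. Set

$$m=\frac{3n}{\ln\Gamma}+40\Gamma^2,\qquad h_0=g_0^TB_0^{-1}g_0,\qquad k=0 .$$

**Step 1:** Stop if $g_k=0$. Otherwise set

$$w_k=g_k^TB_k^{-1}g_k,\quad t_k=\min\{w_k,h_k\},\quad \lambda_k=t_k/w_k,\quad \delta_k=-\lambda_kB_k^{-1}g_k .$$

**Step 2:** Evaluate at $x_k+\delta_k$, obtaining a subgradient $g_k'$. Set $y_k=g_k'-g_k$ and $R_k=R(x_k,\delta_k)$.

**Step 3:** If $R_k\le 3t_k/4$, *accept*: set $x_{k+1}=x_k+\delta_k$, $g_{k+1}=g_k'$ and $h_{k+1}=h_k/2+\Gamma t_k$. Otherwise *reject*: set $x_{k+1}=x_k$, $g_{k+1}=g_k$ and $h_{k+1}=h_k/2$.

**Step 4:** If $R_k\ge t_k/4$, use (2.1). If $R_k<t_k/4$ and $\lambda_k=1$, use (2.2). Otherwise set $\hat B_k=B_k$.

**Step 5:** Set $B_{k+1}=\tau_k\hat B_k$, where $\tau_k=e^{-1/m}$ if $h_k>h_0e^{-k/m}$, and $\tau_k=1$ otherwise. Increase $k$ and return to Step 1.

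With $H_k=B_k^{-1}$, the inverses of (2.1) and (2.2) are

$$\Big(I-\frac{\delta_ky_k^T}{s_k}\Big)H_k\Big(I-\frac{y_k\delta_k^T}{s_k}\Big)+\frac{\delta_k\delta_k^T}{Q_k}
\qquad\text{and}\qquad H_k+\frac{\delta_k\delta_k^T}{b_k}.$$

An iteration therefore costs one evaluation and $O(n^2)$ operations. If the algorithm stops, it has found a minimizer, and we regard all later iterates as equal to it.

## 3 The Convergence Analysis

We often omit the index $k$ within one iteration. By Step 1,

$$g^T\delta=-t,\qquad b=\lambda t=\frac{t^2}{w}\le t\le h . \tag{3.1}$$

The matrix

$$P=B-\frac{B\delta\delta^TB}{b}=B-\frac{gg^T}{w}$$

is positive semidefinite, and its kernel is spanned by $\delta$. The subgradient inequality $f(x+v)\ge f(x+\delta)+g'^T(v-\delta)$ can be written as

$$y^Tv\le R(x,v)+s-R(x,\delta)\qquad(v\in\mathbb R^n). \tag{3.2}$$

Taking $v=0$ gives $s_k\ge R_k$.

**Theorem 3.1** *Algorithm (A) is well defined for every convex $f$. The matrices $B_k$ are symmetric positive definite, and $f(x_k)$ is nonincreasing. The algorithm is invariant under invertible affine changes of variables, with $B_0$ transformed as a quadratic form. The update (2.1) satisfies $\det\hat B_k/\det B_k=Q_k/b_k$.*

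**Proof:** In a secant update, $s\ge R_k\ge t/4>0$ and $Q>0$. Hence $P+Qyy^T/s^2$ is positive definite. The matrix (2.2) equals $(B+P)/2$, which is also positive definite. An accepted step lowers $f$ by $t-R_k\ge t/4$.

All scalars in the algorithm are unchanged by an affine change of variables, so invariance follows by induction.

The adjugate of $P$ has the form $c\,\delta\delta^T$. Therefore $\det\hat B=cQ$ and $\det B=cb$. ∎

Call an iteration *long* if it is accepted with $\lambda_k=1$, or rejected with $\lambda_k>1/\Gamma$. A long iteration uses (2.1) or (2.2), and it satisfies

$$w_k\le\Gamma h_k. \tag{3.3}$$

**Lemma 3.2** *If $N_\ell$ of the first $N$ iterations are long, then*

$$N\le 4N_\ell+\frac{3}{\ln\Gamma}\,\ln\frac{h_N\det B_N}{h_0\det B_0}. \tag{3.4}$$

**Proof:** In a secant update, $Q/b\ge\min\{1/(2\lambda),\Gamma\}\ge1/2$. A damped update halves the determinant. Also $h_{k+1}\ge h_k/2$. So Steps 3 and 4 always multiply $h\det B$ by at least $1/4$.

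Consider an iteration that is not long. If it is accepted, then $t=h$, so $h_{k+1}\ge\Gamma h_k$. If it is rejected, then $2R_k/b>3/(2\lambda)>\Gamma$, so $Q/b=\Gamma$. In both cases Steps 3 and 4 multiply $h\det B$ by at least $\Gamma/2$.

Step 5 multiplies the determinant by at least $e^{-n/m}$. Hence

$$\ln\frac{h_N\det B_N}{h_0\det B_0}\ge N\Big(\ln\frac\Gamma2-\frac nm\Big)-N_\ell\ln(2\Gamma).$$

Both $\ln2$ and $n/m$ are at most $\frac13\ln\Gamma$, and (3.4) follows. ∎

From now on, set

$$\omega=\frac1{8\sqrt\Gamma},$$

and let $0<\varepsilon<\Delta_0$.

**Assumption S** (radial smoothness) *There is $\rho\in(0,1]$ such that*

$$R\big(x,\pm\rho(x-x_*)\big)\le\omega\rho\,g^T(x-x_*) \tag{3.5}$$

*whenever $\varepsilon<f(x)-f_*\le\Delta_0$ and $g\in\partial f(x)$.*

This condition is affine invariant and concerns only the restrictions of $f$ to rays from $x_*$. By convexity, it remains true when $\rho$ is decreased. The algorithm does not use $\rho$ or $\varepsilon$.

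Write

$$u_k=x_k-x_*,\qquad a_k=g_k^Tu_k,\qquad V_k=\|u_k\|_{B_k}^2 .$$

Convexity and the Cauchy–Schwarz inequality give

$$\Delta_k\le a_k\le\sqrt{w_kV_k}. \tag{3.6}$$

**Lemma 3.3** *Let Assumption S hold and $\Delta_k>\varepsilon$. Then*

$$|y^Tu|\le s/\rho+\omega a. \tag{3.7}$$

*If in addition $f(x_*+v)\le f_*+\varepsilon$ for all $\|v\|_{B_0}\le r$, then*

$$r\|y\|_{B_0^{-1}}\le 2s/\rho+3a. \tag{3.8}$$

**Proof:** Apply (3.2) to $\pm\rho u$ and use (3.5). This gives (3.7).

For $\|v\|_{B_0}\le r$ we have

$$0\le R(x,v-u)=f(x_*+v)-f(x)+a-g^Tv\le a-g^Tv.$$

The same holds for $-v$. Thus $|g^Tv|\le a$ and $R(x,v-u)\le2a$. Applying (3.2) to $v-u$ gives

$$y^Tv\le y^Tu+2a+s\le2s/\rho+3a .$$

Maximizing over $v$ proves (3.8). ∎

No regularity is required at the trial point. This is why rejected steps can be used.

Define

$$A=\frac{8\Gamma}{\rho^2},\qquad K=16\Gamma A=\frac{128\Gamma^2}{\rho^2},\qquad M=\frac{3n}{\ln\Gamma}+\frac{47\Gamma^2}{\rho}\ge m,$$

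$$E_k=\Delta_k+\frac{h_k}{4\Gamma},\qquad Z_k=V_k+KE_k .$$

An accepted step lowers $\Delta$ by at least $t/4$. So in both cases of Step 3,

$$E_{k+1}\le E_k-\frac{h_k}{8\Gamma}. \tag{3.9}$$

Let $\chi_k=1$ if iteration $k$ uses (2.1) or (2.2), and $\chi_k=0$ otherwise.

**Lemma 3.4** *Let Assumption S hold and $\Delta_k>\varepsilon$. Then*

$$Z_{k+1}\le Z_k-\chi_k\frac{a_k^2}{2w_k}-Ah_k. \tag{3.10}$$

*If iteration $k$ is long and $\tau_k<1$, then $Z_{k+1}\le e^{-1/M}Z_k$.*

**Proof:** Put $\hat V=\|u_{k+1}\|^2_{\hat B}$. We first show that

$$\hat V\le V-\chi\frac{a^2}{2w}+Ah. \tag{3.11}$$

The vector $u_{k+1}$ equals $u$ or $u+\delta$, and $P\delta=0$. Hence $u_{k+1}^TPu_{k+1}=V-a^2/w$.

In a secant update, (3.1) and $s\ge t/4$ give

$$Q\le\Gamma h,\qquad \frac Q{s^2}\le\frac{16\Gamma}{w}. \tag{3.12}$$

By (3.7), $|y^Tu_{k+1}|\le2s/\rho+\omega a$. Therefore

$$\frac{Q(y^Tu_{k+1})^2}{s^2}\le\frac{8Q}{\rho^2}+\frac{2\omega^2a^2Q}{s^2}\le Ah+\frac{a^2}{2w},$$

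which proves (3.11) in this case.

In a damped update the step is accepted and $t=w$, so

$$\hat V=V-\frac{a^2}{w}+\frac{(a-t)^2}{2w}=V-\frac{a^2}{2w}-a+\frac t2 .$$

If $\chi=0$, the step is accepted and $\hat V=V-2\lambda a+b$. Since $a\ge0$ and $b\le t\le h$, (3.11) holds in these two cases as well.

Let $\hat Z=\hat V+KE_{k+1}$. Since $K/(8\Gamma)=2A$, (3.9) and (3.11) give

$$\hat Z\le Z_k-\chi\frac{a^2}{2w}-Ah. \tag{3.13}$$

As $V_{k+1}=\tau_k\hat V\le\hat V$, this proves (3.10).

Now let the iteration be long, and put $\nu=\rho/(46\Gamma^2)$. By the arithmetic–geometric mean inequality, (3.3) and (3.6),

$$\frac{a^2}{2w}+Ah\ge a\sqrt{\frac{Ah}{w}}+\frac{Ah}2\ge\frac{\sqrt8}{\rho}\Delta_k+\frac{Ah}{2}\ge\nu(K\Delta_k+4Ah)=\nu KE_k .$$

The last inequality uses $128/46<\sqrt8$ and $4\nu\le1/2$. Thus $\hat Z\le Z_k-\nu KE_k$.

Let $\vartheta=e^{-1/M}$. Since $M\ge1+1/\nu$ and $\ln(1+\nu)\ge\nu/(1+\nu)$, we have $\vartheta(1+\nu)\ge1$. If $\tau_k<1$, then $\tau_k\le\vartheta$, and

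$$Z_{k+1}\le\vartheta\hat Z+(1-\vartheta)KE_{k+1}\le\vartheta Z_k-\big(\vartheta(1+\nu)-1\big)KE_k\le\vartheta Z_k .\qquad∎$$

The initial data are measured by

$$\Lambda=V_0+w_0+W,\qquad W=\max\{f(x_*+v)-f_*:\ \|v\|_{B_0}^2\le V_0\}.$$

Note that $\Lambda\ge W\ge\Delta_0$.

**Theorem 3.5** *Let $f$ be convex with minimizer $x_*$, let $0<\varepsilon<\Delta_0$, and let Assumption S hold. Then Algorithm (A) satisfies $f(x_k)-f_*\le\varepsilon$ for all*

$$k\ge40\Big(\frac{3n}{\ln\Gamma}+\frac{47\Gamma^2}{\rho}\Big)\ln\frac{\Gamma\Lambda}{\rho\varepsilon}. \tag{3.14}$$

**Proof:** Put $L=\ln(\Gamma\Lambda/(\rho\varepsilon))$, and suppose that $\Delta_N>\varepsilon$. We show that $N\le39ML$. Lemma 3.4 applies to all $k<N$, so

$$K\varepsilon<Z_N\le\dots\le Z_0\le K\Lambda. \tag{3.15}$$

*Long iterations.* By Lemma 3.4 and (3.15), at most $M\ln(\Lambda/\varepsilon)\le ML$ of them have $\tau_k<1$. If iteration $k$ is long and $\tau_k=1$, then (3.6), (3.3) and Step 5 give

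$$\varepsilon^2<w_kV_k\le\Gamma h_0e^{-k/m}K\Lambda\le\Gamma K\Lambda^2e^{-k/m}.$$

Since $128\le\Gamma^3/4$, it follows that $e^{k/m}<e^{6L}/4$, and so $k+1\le6mL$. There are thus at most $6mL$ such iterations. Altogether,

$$N_\ell\le7ML. \tag{3.16}$$

*The factor $h_N/h_0$.* By (3.6), both $h_0=w_0$ and $V_0$ exceed $\varepsilon^2/\Lambda$. By (3.9), $h_N\le4\Gamma E_0\le4\Gamma\Lambda$. Hence $h_N/h_0\le e^{2L}$.

*The determinant.* By convexity, the radius $r=\sqrt{V_0}\,\varepsilon/W$ is admissible in Lemma 3.3. It satisfies $r^{-2}\le\Lambda^3/\varepsilon^4$. In a secant update, (3.8), (3.12) and (3.10) give

$$r^2\,\frac{Q\|y\|^2_{B_0^{-1}}}{s^2}\le\frac{8Q}{\rho^2}+\frac{18a^2Q}{s^2}\le Ah+\frac{288\Gamma a^2}{w}\le576\,\Gamma\,(Z_k-Z_{k+1}).$$

The last term of (2.1) is the only one that can increase the matrix, and $yy^T\preceq\|y\|^2_{B_0^{-1}}B_0$. Summing over $k$, we obtain

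$$B_N\preceq\Big(1+\frac{576\,\Gamma Z_0}{r^2}\Big)B_0\preceq\Big(1+\frac{73728\,\Gamma^3\Lambda^4}{\rho^2\varepsilon^4}\Big)B_0\preceq e^{9L}B_0 .$$

Substituting these three estimates into (3.4) gives

$$N\le28ML+\frac{3(9n+2)L}{\ln\Gamma}\le39ML.\qquad∎$$

**Corollary 3.6** *If $f$ is convex and continuously differentiable, and $\{x:f(x)\le f(x_0)\}$ is bounded, then $f(x_k)\to f_*$.*

**Proof:** Fix $\varepsilon$. On the set in Assumption S, we have $g^T(x-x_*)>\varepsilon$. The gradient is uniformly continuous on bounded sets, so $R(x,\pm\rho(x-x_*))=o(\rho)$ uniformly on that set. Hence (3.5) holds for some $\rho>0$, and Theorem 3.5 applies. ∎

We now show that all the safeguards switch off near a regular solution.

**Theorem 3.7** *Let $f$ be convex and continuously differentiable. Suppose that its Hessian exists and is Lipschitz near $x_*$, and that $\nabla^2f(x_*)$ is positive definite. If Algorithm (A) does not stop, then every sufficiently late iteration is accepted, has $\lambda_k=\tau_k=1$, and uses (2.1) with $Q_k=2R_k$. Moreover, $x_k\to x_*$ Q-superlinearly.*

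**Proof:** By invariance, assume $\nabla^2f(x_*)=I$.

*1) Geometric decay.* The minimizer is unique, so the level sets are bounded. For $u=x-x_*$ small, we have $R(x,\pm\rho u)\le\rho^2\|u\|^2$ and $g^Tu\ge\|u\|^2/2$. Thus (3.5) holds near $x_*$ with $\rho=\omega/2$. Combined with the proof of Corollary 3.6, this gives one $\rho$ that works for every $\varepsilon$.

By Theorem 3.5, $\Delta_k$ and $\|u_k\|$ tend to zero R-linearly. So does $h_k$, because $h_{k+1}\le h_k/2+4\Gamma\Delta_k$. Hence

$$\xi_k=h_k^{1/4}+\|u_k\|$$

is summable.

*2) Late secant updates.* Put $p=\delta/\|\delta\|$, $q=p^TBp$ and $c=\min\{1,\Gamma q\}$. We claim that, for large $k$, a secant update satisfies

$$\hat B=P+c\,pp^T+O(\xi_k),\qquad \ln\frac{\det\hat B}{\det B}=\ln\frac cq+O(\xi_k), \tag{3.17}$$

with constants that do not depend on $B_k$.

If $\|\delta\|\le h^{1/4}$, Taylor's theorem gives

$$y=\delta+O(\xi_k\|\delta\|),\qquad 2R_k=(1+O(\xi_k))\|\delta\|^2. \tag{3.18}$$

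Then $Q=(1+O(\xi_k))\,c\|\delta\|^2$, and (3.17) follows.

If $\|\delta\|>h^{1/4}$, then $s\ge R_k\ge R(x,h^{1/4}p)\ge\sqrt h/4$. For large $k$ this exceeds $\Gamma h$, so the update is necessarily a secant update with $Q=\Gamma b$. Also $q\le\sqrt h$, so $c=\Gamma q=O(\xi_k)$ and $Q/b=c/q$. Applying (3.2) with $\|v\|=h^{1/4}$ gives $h^{1/4}\|y\|\le\sqrt h+s\le5s$. Thus $Q\|y\|^2/s^2\le25\Gamma\sqrt h=O(\xi_k)$, and (3.17) holds again.

*3) Rescaling stops.* Let $\beta_k=\max\{1,\|B_k\|\}$. Since $Pp=0$ and $0\preceq P\preceq B$, we have $\|P+c\,pp^T\|\le\beta_k$. The other two cases of Step 4 do not increase the matrix. Hence

$$\beta_{k+1}\le\max\{1,\tau_k\beta_k\}+O(\xi_k),$$

and $\beta_k$ converges.

Suppose that $\tau_k<1$ infinitely often. Then $\beta_k\to1$. Since $\|g_k\|^2/\Delta_k\to2$, we get $w_k\ge\|g_k\|^2/\beta_k\ge\Delta_k$ for large $k$. In a late long iteration, (3.3) now gives $E_k\le\frac98\Gamma h_k$, and (3.9) gives

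$$E_{k+1}\le\Big(1-\frac1{9\Gamma^2}\Big)E_k .$$

The sequence $h_k\det B_k$ is bounded above. By Lemma 3.2, at least $k/4-O(1)$ of the first $k$ iterations are long. Therefore

$$h_k\le4\Gamma E_k=O\big(e^{-k/(36\Gamma^2)}\big).$$

As $m>36\Gamma^2$, Step 5 gives $\tau_k=1$ for all large $k$, a contradiction. So $\tau_k=1$ eventually.

*4) The matrices become accurate along the steps.* Let $\Psi(B)=\operatorname{tr}B-\ln\det B\ge n$. By (3.17), a late secant update changes $\Psi$ by

$$-\frac{\|Bp-qp\|^2}{q}-\Big(q-c+\ln\frac cq\Big)+O(\xi_k).$$

The expression in parentheses equals $q-1-\ln q\ge0$ if $\Gamma q\ge1$. Otherwise it is at least $\ln\Gamma-1>1$.

In a late damped update, (3.18) holds by part 2, and $R_k<b/4$. So $q\ge2-O(\xi_k)$, and $\Psi$ changes by

$$-\frac{\|Bp\|^2}{2q}+\ln2\le-\frac q2+\ln 2\le-0.3+O(\xi_k).$$

The remaining late iterations leave $\Psi$ unchanged. Since $\sum\xi_k<\infty$, we conclude that:

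- $B_k$ and $B_k^{-1}$ are bounded;
- only finitely many updates are damped;
- along the secant updates, $q_k\to1$ and $\|B_kp_k-p_k\|\to0$.

*5) Unit steps.* Now $\|\delta_k\|^2=O(b_k)=O(h_k)$, so (3.18) holds for all large $k$. In a late secant update,

$$\frac{R_k}{t_k}=\frac{\lambda_kR_k}{b_k}=\frac{\lambda_k}{2}(1+o(1))<\frac34 .$$

All other iterations have $R_k<t_k/4$. So every late iteration is accepted.

An accepted iteration with $\lambda_k<1$ has $h_{k+1}\ge\Gamma h_k$. Since $h_k\to0$, infinitely many iterations have $\lambda_k=1$. A late one uses a secant update, and so

$$g_k=-B_k\delta_k=-\delta_k+o(\|\delta_k\|),\qquad g_{k+1}=g_k+y_k=o(\|g_k\|). \tag{3.19}$$

It follows that $w_{k+1}=o(w_k)$, while $h_{k+1}\ge\Gamma w_k$. Hence $\lambda_{k+1}=1$. By induction, $\lambda_k=1$ and (3.19) hold for all large $k$.

Since $2R_k/b_k\to1$, the cap in (2.1) is eventually inactive. Finally, $\|g_k\|/\|u_k\|\to1$, so (3.19) gives $\|u_{k+1}\|=o(\|u_k\|)$. ∎

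## 4 Examples

We first estimate $\rho$ for several families, and then construct worst-case examples. All statements in this section are proved; no numerical experiments are reported.

**Proposition 4.1** *In each case of Table 1, (3.5) holds for all $x$ with the stated $\rho$. The constant $c_p>0$ depends only on $p$.*

Table 1: Iteration bounds for $\Gamma=8$, with $L=\ln(8\Lambda/(\rho\varepsilon))$

| | Function | $\rho$ | Iterations |
|---|---|---|---|
| (a) | convex polynomial of degree $d$ with a minimizer | $\omega/(4d^2)$ | $O((n+d^2)L)$ |
| (b) | $\sum_i\lvert \alpha_i^Tx-\beta_i\rvert^p$, with $1<p<\infty$ | $c_p\,\omega^{\max\{1,1/(p-1)\}}$ | $O((n+O_p(1))L)$ |
| (c) | finite sum of nonnegative convex functions of $x-x_*$, each positively homogeneous of a degree in $[1,p]$ | $\omega/(4p)$ | $O((n+p)L)$ |
| (d) | strongly convex with Lipschitz gradient and condition number $\kappa$ | $\omega/\kappa$ | $O((n+\kappa)L)$ |

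**Proof:** Let $u=x-x_*$ and $\varphi(z)=f(x_*+zu)$. In each case $\varphi$ is differentiable for $z>0$, so $g^Tu=\varphi'(1)$. By integration, (3.5) follows from

$$|\varphi'(1+\zeta)-\varphi'(1)|\le\omega\,\varphi'(1)\qquad(|\zeta|\le\rho). \tag{4.1}$$

(a) On $[0,1]$ we have $0\le\varphi'\le\varphi'(1)$. Markov's inequality states that $\max_{[0,1]}|\pi'|\le2d^2\max_{[0,1]}|\pi|$ for polynomials $\pi$ of degree at most $d$. Applying it repeatedly gives $|\varphi^{(j+1)}(1)|\le(2d^2)^j\varphi'(1)$. By Taylor's formula, the left side of (4.1) is at most $(e^{\omega/2}-1)\varphi'(1)\le\omega\varphi'(1)$.

(b) Let $\psi(z)=|z|^p$. By the mean value theorem for $|v|\le|z|/2$, and by homogeneity and compactness otherwise, $|\psi'(z+v)-\psi'(z)|$ is comparable to $|v|(|z|+|v|)^{p-2}$. The constants depend only on $p$.

Put $z_i=\alpha_i^Tx-\beta_i$ and $v_i=\alpha_i^Tu$, and omit the terms with $v_i=0$. Since $\varphi'(0)=0$, the number $\varphi'(1)$ is comparable to $\sum_iv_i^2(|z_i|+|v_i|)^{p-2}$. For $0<|\zeta|\le1$, the left side of (4.1) is at most a constant times

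$$|\zeta|\sum_iv_i^2(|z_i|+|\zeta v_i|)^{p-2}\le|\zeta|^{\min\{1,p-1\}}\sum_iv_i^2(|z_i|+|v_i|)^{p-2}.$$

This gives (4.1).

(c) A summand of degree $p'$ contributes a nonnegative multiple of $z^{p'-1}$ to $\varphi'(z)$. For $|\zeta|\le\omega/(4p)$, we have $|(1+\zeta)^{p'-1}-1|\le\omega$.

(d) If the modulus of convexity is $\mu$, then $\varphi'(1)\ge\mu\|u\|^2$, and the left side of (4.1) is at most $\kappa\mu\rho\|u\|^2$. ∎

Case (a) allows any degeneracy of the Hessian, as in Powell's singular function. Case (c) includes every norm and the function $x_1^2+|x_2|$. In (a) and (b), $\rho$ does not depend on the coefficients or on the number of terms.

A larger $\Gamma$ improves the dependence on $n$. In case (a), fix $d$, let $n\ge2$, and take $\Gamma=\max\{8,n^{1/3}\}$. Then $\Gamma^2/\rho=32d^2\Gamma^{5/2}=O(n^{5/6})$, and the bound (3.14) becomes

$$O\Big(n+\frac{n}{\ln n}\ln\frac\Lambda\varepsilon\Big).$$

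The same bound holds in (b) and (c) for fixed $p$, with the exponent $1/3$ replaced by a sufficiently small one that depends on $p$.

We now show that the term $n\ln(1/\varepsilon)/\ln\Gamma$ in (3.14) cannot be improved.

**Theorem 4.2** *Let $0<\omega\le1$ and $0<\varepsilon<1$. For every deterministic method that accesses $f$ only through evaluations, there are a convex function $f$ and a choice of subgradients with the following properties.*

1. *The function $f$ is $1$-Lipschitz in the maximum norm, and $\|x_*\|_\infty\le2$.*
2. *Condition (3.5) holds for all $x$ with $\rho=1$.*
3. *The first $n\lfloor\ln(1/\varepsilon)/\ln(256/\omega)\rfloor$ evaluated points all satisfy $f(x)-f_*>\varepsilon$.*

**Proof:** Put $\eta=\omega/32$, $\sigma=1-\eta$ and $\mu=\eta/4$. Given sign vectors $e_l\in\{-1,1\}^n$, define

$$z_0=0,\qquad z_{l+1}=z_l-\mu^le_l,\qquad x_*=\lim_{l\to\infty} z_l,$$

$$\phi_l(x)=\sigma^l\big(\|x-z_l\|_\infty-2\mu^l\big),\qquad f=\sup_{l\ge0}\phi_l .$$

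The points $z_j$ with $j>l$, and $x_*$, lie within $2\mu^l$ of $z_l$ in the maximum norm. So $\phi_l(x)\le\sigma^l\|x-x_*\|_\infty$. Also $\phi_l\to0$ uniformly on bounded sets. Hence $f\ge0$ and $f(x_*)=0$, and property 1 follows. If $x\ne x_*$, then $f(x)>0$, and only finitely many $\phi_l$ matter near $x$.

*Property 2.* Let $x\ne x_*$, let $\phi_l(x)=f(x)$, and put $r=\|x-z_l\|_\infty$. The inequality $\phi_l(x)\ge\phi_{l+1}(x)$ gives

$$r-2\mu^l\ge\sigma(r-\mu^l-2\mu^{l+1}).$$

Hence $\eta r\ge\mu^l/2$, and so $f(x)\ge(\sigma\mu)^l/(4\eta)$. Every subgradient $g$ of $\phi_l$ at $x$ therefore satisfies

$$g^T(x-x_*)\le\sigma^l(r+2\mu^l)=f(x)+4(\sigma\mu)^l\le(1+\omega/2)f(x).$$

Taking convex combinations, and writing $u=x-x_*$ and $a=g^Tu$, we get

$$f(x)\le a\le(1+\omega/2)f(x)\qquad\text{for all } g\in\partial f(x).$$

It follows that $R(x,-u)=a-f(x)\le\omega a$. Integrating the upper bound on $a$ along the ray gives

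$$f(x+u)\le2^{1+\omega/2}f(x)\le(2+\omega)f(x).$$

Hence $R(x,u)\le\omega f(x)\le\omega a$.

*Property 3.* Divide the evaluations into groups of $n$, numbered $l=0,1,\dots$. During group $l$, the points $z_0,\dots,z_l$ are already fixed, and we fix one entry of $e_l$ at each evaluation.

Given the requested point $x$, choose among the unfixed coordinates an index $i$ that maximizes $|x_i-z_{l,i}|$. Let $e_{l,i}$ be the sign of $x_i-z_{l,i}$, with either sign allowed at zero. Then

$$|x_i-z_{l+1,i}|=|x_i-z_{l,i}|+\mu^l .$$

No coordinate that is still unfixed can exceed this value, whatever sign it later receives. So $r=\|x-z_{l+1}\|_\infty\ge\mu^l$ is already determined, and so is one subgradient of $\phi_{l+1}$ at $x$.

Since $\eta r\ge4\mu^{l+1}$, every $j>l+1$ satisfies

$$\phi_j(x)\le\sigma^{l+2}(r+2\mu^{l+1})\le\sigma^{l+1}(r-2\mu^{l+1})=\phi_{l+1}(x).$$

Thus $f(x)=\max_{j\le l+1}\phi_j(x)$. We can return this value and a subgradient, and both stay valid for all later choices of signs. Finally,

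$$f(x)\ge\sigma^{l+1}(\mu^l-2\mu^{l+1})\ge(\sigma\mu)^{l+1}>(\omega/256)^{l+1},$$

which proves property 3. ∎

**Corollary 4.3** *Let $8\le\Gamma\le\max\{8,n^{1/3}\}$, $\omega=1/(8\sqrt\Gamma)$ and $0<\varepsilon\le\omega/(256n)$, and fix $\rho\in(0,1]$. Consider the convex problems with $x_0=0$, $B_0=I$ and $\Lambda\le7n$ that satisfy Assumption S. The least worst-case number of evaluations with which a deterministic method finds a point with $f(x)-f_*\le\varepsilon$ is*

$$\Theta\Big(\frac{n\ln(1/\varepsilon)}{\ln\Gamma}\Big),$$

*with constants that depend only on $\rho$. Algorithm (A) attains this order.*

**Proof:** The functions of Theorem 4.2 have $V_0\le4n$, $w_0\le1$ and $W\le2\sqrt n$, so they belong to the class. The integer part in property 3 is at least one, and $\ln(256/\omega)=O(\ln\Gamma)$. Counting the output point as an evaluation, we obtain the lower bound.

The upper bound is (3.14), because $\Gamma^2=O(n/\ln\Gamma)$ and $7\Gamma n\le\varepsilon^{-2}$. ∎

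The lower bound concerns the whole radially smooth class. We do not claim optimality for each family in Table 1 separately. Assumption S also excludes functions with large kinks across the rays from $x_*$, such as general $\ell_1$ regression, and our results do not cover them.
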